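\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Rey}{\mathsf{Re}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Id}{I_{\mathrm{dyn}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}

\title{How small must the THINN loss be?\\ Sharp Reynolds number dependence for two-dimensional\\ Navier--Stokes flows of given energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Thermodynamically informed neural networks (THINNs) for the Navier--Stokes equations are trained on the $L^2$ error of the initial datum and the $L^2_t\dot H^{-1}_x$ norm of the residual. We determine what this loss guarantees when only the energy of the flow is known. Consider the unforced equations on $\T^2$ or $\R^2$, with viscosity $\nu$, $\|u(0)\|_{L^2}\le E$ and $\Rey=E/\nu$ large. The classical energy estimate bounds the squared $L^\infty_tL^2_x$ error by $\exp(C\,\Rey^2)$ times the loss. We prove that, in the worst case over such data, this is optimal up to the constant in the exponent, for errors of every size up to $cE$. In particular, a loss of $E^2\exp(-c\,\Rey^2)$ is compatible with a relative error of order one. The examples are radial heat flows in which a perturbation is amplified at each of about $\Rey^2$ successive length scales.
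\end{abstract}

\tableofcontents

\section{Introduction}

THINNs, introduced by Castro and Gess \cite{CG}, approximate the solution of a PDE by minimizing the large deviations rate function of an underlying particle system. Such a loss certifies an approximation only through a stability estimate, and the constant in that estimate decides how far the loss has to be reduced. This paper finds the size of that constant for two-dimensional flows of given kinetic energy.

More precisely, let $u$ solve
\begin{equation}\label{eq:NS}
 \partial_tu-\nu\Delta u+\mathbb P\nabla\cdot(u\otimes u)=0,\qquad \nabla\cdot u=0,
\end{equation}
on $\T^2=\R^2/\Z^2$ or on $\R^2$, where $\mathbb P$ is the Leray projection. Write $\|\cdot\|$ for the spatial $L^2$ norm. After optimization over the pressure, the loss of a divergence-free field $v$ consists of
\[
 I_0(v)=\|v(0)-u(0)\|^2,\qquad
 \Id(v)=\int_0^T\|\partial_tv-\nu\Delta v+\mathbb P\nabla\cdot(v\otimes v)\|_{\dot H^{-1}}^2\,dt.
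\]
We use the dimensionally consistent sum $\J=I_0+\nu^{-1}\Id$.

Theorem 4.7 of \cite{CG} states a bound for the error in terms of $I_0$, $\Id$ and boundary penalties. Its constant depends on the $L^2_tH^2_x$ norms of the solution and of the network, which are not controlled by the energy or the rate function. For exactly periodic fields both norms can be removed by the argument of Ladyzhenskaya and Lions--Prodi \cite{Lad,LP}:
\begin{equation}\label{eq:classical}
 \sup_{t\le T}\|v(t)-u(t)\|^2\le 2\exp(C\,\Rey^2)\,\J(v),\qquad \|u(0)\|\le E,\quad \Rey=E/\nu.
\end{equation}
One might expect further improvement. A flow with a single length scale lasts for about $\Rey$ turnover times, which suggests an amplification of only $\exp(C\,\Rey)$.

The main result is that the exponent in \eqref{eq:classical} has the right order. Let $\mathcal W(\ell)$ be the supremum of the left-hand side of \eqref{eq:classical} over all solutions with $\|u(0)\|\le E$ and all $v$ with $\J(v)\le\ell$. Theorem~\ref{thm:main} provides absolute constants $c,C>0$ such that, for $\Rey\ge C$, $T>0$ and $0<\ell\le E^2$,
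\begin{equation}\label{eq:main}
 c\min\big\{\ell\,e^{c\,\Rey^2},E^2\big\}\le\mathcal W(\ell)\le C\min\big\{\ell\,e^{C\,\Rey^2},E^2\big\}.
\end{equation}
Thus the loss needed to guarantee a fixed, sufficiently small relative accuracy is $E^2\exp(-\Theta(\Rey^2))$. Since the lower bound reaches errors of order $E$, passing to a fractional power of the loss does not remove the exponential. The lower bound holds with either $I_0=0$ or $\Id=0$, and it extends to the networks of \cite{CG} (Corollary~\ref{cor:net}). On the torus our data depend on $\nu$ and the error occurs at a very short time. On the plane it occurs at the prescribed time $T$.

There are two refinements on the plane. The first concerns the norm used in \cite{CG}. Suppose that also $\sqrt T\|\nabla^2u\|_{L^2_{t,x}}\le e^N$, where $3\log\Rey\le N\le\Rey^2$. Then the best constant $\kappa$ in \eqref{eq:classical} satisfies, for large $\Rey$,
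\begin{equation}\label{eq:N}
 c\,\Rey\sqrt N\le\log\kappa\le C\,\Rey\sqrt{N\log(2\Rey^2/N)}
\end{equation}
(Proposition~\ref{prop:upper} and Theorem~\ref{thm:plane}). The second is that one datum in $L^2(\R^2)$, independent of $\nu$, already gives $\log\kappa\ge c\nu^{-2}|\log\nu|^{-2}$ for all small $\nu$ (Theorem~\ref{thm:fixed}).

Section~\ref{sec:derivation} introduces a family of radial flows whose shape is periodic in $\log t$. Section~\ref{sec:frozen} proves that the Euler linearizations about these shapes are unstable and share a spectral gap. The gap yields a quadratic form that grows along the full nonlinear viscous evolution, and the error bounds are derived from it in Section~\ref{sec:analysis}.

\subsection{Review of the literature}

\subsubsection*{Error estimates and their sharpness}
The Navier--Stokes estimate of \cite{CG} builds on the analysis of physics-informed networks in \cite{DJM}. The sharpness of energy estimates has been studied mostly for the growth of norms of a single solution, see \cite{ADS} and the survey \cite{Protas}. Lower bounds for the separation of two solutions are usually obtained from an unstable steady state, as in \cite{Grenier}; see \cite{CCDV} for Taylor--Green vortices. We know of no earlier lower bound for unforced flows whose exponent grows faster than linearly in $\Rey$.

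\subsubsection*{Instability in similarity variables}
The idea that errors pass from small to large scales goes back to Lorenz \cite{Lorenz}. Jia and \v Sver\'ak \cite{JS} related ill-posedness to instability in similarity variables. From Vishik \cite{Vishik} and Albritton, Bru\'e and Colombo \cite{ABC} we take the device of giving an Euler-unstable profile a large amplitude, so that viscosity and scaling drift become perturbations. In these works, and in \cite{MS} for two-dimensional viscous flow, an external force maintains the profile.

Without a force, \cite{AGKR} constructs large self-similar planar solutions and gives numerical evidence of a bifurcation, \cite{GLX} constructs discretely self-similar ones, and \cite{BC} examines the Euler linearization about the Oseen vortex. In three dimensions, see \cite{CP,HWY}. Here the profile is left to the heat equation, and the task is to keep it unstable while its shape changes.

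\subsubsection*{Tools}
The local instability is that of Kolmogorov flow \cite{MeSi,BFY}, which we treat with Jacobi matrices in the spirit of \cite{LLS}. The reduction to a harmonic oscillator at the maximum of a slow envelope is familiar for locally periodic elliptic operators \cite{AP}. Indefinite Lyapunov forms are classical \cite{DK}.

\section{Derivation of the examples}\label{sec:derivation}

An \emph{approximation} is a divergence-free $v\in C([0,T];L^2)\cap L^2(0,T;H^1)$ with $\partial_tv\in L^2(0,T;\dot H^{-1})$. Solutions of \eqref{eq:NS} are taken in the same class. On the torus all fields have mean zero, as in the stream function ansatz of \cite{CG}.

\textbf{Scaling.} We use the two symmetries
\begin{equation}\label{eq:scaling}
 v\mapsto\lambda v(\lambda^2t,\lambda x),\qquad (v,\nu)\mapsto(\lambda v(\lambda t,x),\lambda\nu).
\end{equation}
The first preserves $L^2$ norms and $\J$. The second multiplies them by $\lambda$ and $\lambda^2$. Both preserve $\Rey$ and $\sqrt T\|\nabla^2u\|_{L^2_{t,x}}$.

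\textbf{Energy budget.} The following heuristic guides the construction. A flow with $N$ geometrically spaced scales, each of Reynolds number $R$, has $\Rey^2\approx NR^2$. If each scale amplifies a perturbation by $e^{cR}$ and passes it to the next, the total gain is $e^{cNR}$. It is best to take for $R$ a large constant, and then $N\approx\Rey^2$. To reach an error of order $E$, the Reynolds number must rise to order $\Rey$ over the last scales. All estimates will therefore be uniform in large $R$.

\textbf{Radial flows.} Let $(r,\varphi)$ be polar coordinates and $s=\log r$. The field $\Omega(t,r)x^\perp$ solves \eqref{eq:NS} if $\partial_t\Omega=\nu\Delta_4\Omega$, where $\Delta_4=\partial_r^2+3r^{-1}\partial_r$ is the radial Laplacian of $\R^4$. The radial derivative of its vorticity is $r\Delta_4\Omega$. For a large integer $m$ put
\[
 k=\tfrac9{10},\qquad\beta=m/k,\qquad\eps=1/\beta,
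\]
and define
\[
 G(t,\cdot)=e^{\eps^2t\Delta_4}r^{-2+i\beta},\qquad\Omega_\vartheta=\Re\big(e^{i\vartheta}G(1,\cdot)\big).
\]
By scaling, $tG(t,\sqrt t\,r)=t^{i\beta/2}G(1,r)$. In similarity variables the flow $\Re G$ thus runs periodically through the profiles $\Omega_\vartheta$. Until $m$ is fixed, all constants are independent of $m$ and $\vartheta$.

\begin{lemma}\label{lem:profile}
Let $a(s)=\exp(-2s-e^{-2s})$. There is a bounded Lipschitz function $a_1$, independent of $m$, such that uniformly in $s\in\R$
\begin{equation}\label{eq:WKB}
 G(1,e^s)=e^{i\beta s}\big(a(s)+\eps a_1(s)\big)+O(\eps^2).
\end{equation}
Moreover, $|G(1,r)|\le C(1+r)^{-2}$ and $|\Delta_4G(1,r)|\le C\beta^2(1+r)^{-4}$.
\end{lemma}
\begin{proof}
Put $\sigma=t/r^2$ and $D=-2\sigma\partial_\sigma$. Then
\[
 (\partial_t-\eps^2\Delta_4)\big(r^{-2+i\beta}g(\sigma)\big)
 =r^{-4+i\beta}\big(g'+g-2i\eps(D-1)g-\eps^2D(D-2)g\big).
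\]
Let $g_{-1}=0$ and $g_0=e^{-\sigma}$. For $j\ge1$ solve $g_j'+g_j=2i(D-1)g_{j-1}+D(D-2)g_{j-2}$ with $g_j(0)=0$. Each $g_j$ is a polynomial times $e^{-\sigma}$.

The function $\tilde G=r^{-2+i\beta}\sum_{j=0}^4\eps^jg_j(\sigma)$ is smooth for $t>0$, is bounded by $Cr^{-2}$, and has the same initial value as $G$. Its residual is at most $C\eps^5(t+r^2)^{-2}$, which has $L^{4/3}(\R^4)$ norm $C\eps^5t^{-1/2}$. Apply Duhamel's formula, using the $L^{4/3}\to L^\infty$ bound $C\eps^{-3}$ for $t\le1/2$ and the maximum principle for $t\ge1/2$. This gives $\|G(1)-\tilde G(1)\|_\infty\le C\eps^2$, hence \eqref{eq:WKB}.

It follows that $\|\Delta_4G(1)\|_\infty\le C\eps^{-2}\|G(1/2)\|_\infty\le C\beta^2$. For $r\ge2$, split the datum with a smooth cutoff supported in the unit ball and equal to one near the origin. The inner part contributes $O(\eps^{-6}e^{-cr^2/\eps^2})$ to $G$ and $\Delta_4G$. The outer part and its Laplacian obey the stated bounds initially, and convolution with the heat kernel preserves them up to a constant.
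\end{proof}

The envelope $a$ has a unique maximum $a_*=a(0)=1/e$, and
\begin{equation}\label{eq:a}
 a(s)=a_*(1-2s^2)+O(|s|^3),\qquad a_*-a(s)\ge c\min\{s^2,1\},\qquad|a'|^2\le C(a_*-a).
\end{equation}

\section{Instability of the frozen profiles}\label{sec:frozen}

Let $X$ be the space of functions in $L^2(\R^2)$ that are invariant under rotation by $2\pi/m$. It is the orthogonal sum of the angular modes $e^{in\varphi}$, $n\in m\Z$. The Euler linearization about $\Omega x^\perp$, acting on vorticity, is
\[
 L_\Omega f=-\Omega\,\partial_\varphi f+K_\Omega f,\qquad K_\Omega f=(\Delta_4\Omega)\,\partial_\varphi\psi,\qquad\Delta\psi=f.
\]
It preserves each mode and vanishes on the mode $0$.

On a mode $n\ne0$, the function $\phi=\psi/r$ solves $\phi_{ss}+2\phi_s+(1-n^2)\phi=rf$, and $\|f\|_{L^2(r\,dr)}=\|rf\|_{L^2(ds)}$. The Fourier transform in $s$ shows that $f\mapsto\phi\in H^2(ds)$ is bounded and that
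\begin{equation}\label{eq:K}
 \|K_\Omega f\|\le\frac{|n|}{n^2-1}\,\|r^2\Delta_4\Omega\|_\infty\|f\|.
\end{equation}
Write $L_\vartheta=L_{\Omega_\vartheta}$. Since $r^2\Delta_4\Omega_\vartheta$ vanishes at $0$ and at $\infty$, on each mode $L_\vartheta$ is a compact perturbation of a bounded skew-adjoint operator. Its spectrum off the imaginary axis therefore consists of isolated eigenvalues of finite multiplicity.

\subsection{A common spectral gap}

\begin{prop}\label{prop:gap}
For every sufficiently large $m$ there is $\Gamma>0$ such that, for all $\vartheta$, the operator $L_\vartheta$ on $X$ has no eigenvalue with real part $\Gamma$ and has an eigenvalue with real part greater than $\Gamma$.
\end{prop}
\begin{proof}
By complex conjugation it suffices to consider modes $n=jm$ with $j\ge1$. Write the eigenvalue as $-inz$ with $\Im z>0$, so that its real part is $n\Im z$.

\emph{Step 1: transfer matrices.} Put $W=\Omega_\vartheta-z$ and $\psi=rW\chi$. The eigenvalue equation $Wf=(\Delta_4\Omega_\vartheta)\psi$ becomes
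\[
 (e^{2s}W^2\chi_s)_s=(n^2-1)e^{2s}W^2\chi.
\]
In the variables $y=\beta s+\vartheta$ and $Y=e^s(\chi,\eps W^2\chi_s)$ this reads
\begin{equation}\label{eq:system}
 \partial_yY=\begin{pmatrix}\eps&W^{-2}\\(j^2k^2-\eps^2)W^2&-\eps\end{pmatrix}Y.
\end{equation}
The matrix has eigenvalues $\pm jk$ and converges exponentially as $y\to\pm\infty$. The usual Volterra construction gives nonzero solutions $Y^\pm$, holomorphic in $z$, that decay like $r^{\mp n}$ as $y\to\pm\infty$. Solutions independent of them grow like $r^{\pm n}$. Hence $-inz$ is an eigenvalue exactly when $Y^+$ and $Y^-$ are parallel.

In that case $\int W^2e^{2s}(|\chi_s|^2+(n^2-1)|\chi|^2)\,ds=0$. As in \cite{Howard}, the real and imaginary parts show that $|z|^2$ is a weighted mean of $\Omega_\vartheta^2$. We may therefore assume $|z|\le C$.

For $l\in\Z$ let $M_l\in SL_2(\C)$ be the propagator of \eqref{eq:system} from $2\pi l$ to $2\pi(l+1)$, and put $s_l=\eps(2\pi l-\vartheta)$. Let $S^j(\alpha,z)$ be the propagator over $[0,2\pi]$ of \eqref{eq:system} with $\eps=0$ and $W=\alpha\cos y-z$. Put $S_l=S^j(a(s_l),z)$. For bounded $j$ and for $z$ in a compact subset of the upper half-plane, \eqref{eq:WKB} gives
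\begin{equation}\label{eq:close}
 \|M_l-S_l\|\le C\eps,\qquad\|S_{l+1}-S_l\|\le C\eps(|a'(s_l)|+\eps).
\end{equation}
By Lemma~\ref{lem:Kol}, $S^j(\alpha,z)$ is hyperbolic unless $j=1$ and $z\in i(0,\gamma_0\alpha]$. Moreover $\tr S^1(\alpha,z)=\Phi(z/(i\alpha))$, where $\Phi(\gamma_0)=2$ and $B:=\Phi'(\gamma_0)/(4\pi^2)>0$.

\emph{Step 2: choice of $\Gamma$.} The matrix $S_*=S^1(a_*,ia_*\gamma_0)$ has trace $2$. It is not the identity, because the trace on $SL_2$ is stationary at the identity. Choose a basis of $\C^2$ in which $S_*=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. For $j=1$ write
\[
 z=ia_*(\gamma_0+\eps\mu),\qquad x_l=s_l/\sqrt\eps,\qquad h=x_{l+1}-x_l=2\pi\sqrt\eps,
\]
and let $\mu$ and $x_l$ range over bounded sets. By \eqref{eq:a},
\begin{equation}\label{eq:trS}
 S_l=S_*+O(\eps),\qquad\tr S_l=2+h^2V(x_l)+O(\eps^{3/2}),\qquad V(x)=B(\mu+2\gamma_0x^2).
\end{equation}
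On the $l$th period, \eqref{eq:WKB} and $a'(0)=0$ give
\[
 \Omega_\vartheta=a(s_l)\cos y+\eps\Re\big(a_1(0)e^{iy}\big)+O(\eps^{3/2}).
\]
Therefore $M_l=S_l+\eps M'+O(\eps^{3/2})$, with a matrix $M'$ that does not depend on $m$, $l$, $\mu$ or $\vartheta$. Put $b=\tr M'/(4\pi^2B)$.

Since $\det M_l=1$, the lower left entry of $M_l$ equals $\tr M_l-2+O(\eps^2)$. In the coordinates $Y=(Z_1,hZ_2)$, the matrix $M_l$ thus becomes
\begin{equation}\label{eq:Euler}
 I+h\begin{pmatrix}0&1\\V(x_l)+Bb&0\end{pmatrix}+O(h^2).
\end{equation}
This is an Euler scheme for the harmonic oscillator
\begin{equation}\label{eq:osc}
 g''=B(2\gamma_0x^2+\mu+b)g.
\end{equation}
Equation \eqref{eq:osc} has a nonzero bounded solution exactly for
\[
 \mu=\mu_p:=-b-(2p+1)\omega,\qquad p=0,1,\dots,\qquad\omega=\sqrt{2\gamma_0/B}.
\]
We place the gap between $\mu_0$ and $\mu_1$:
\[
 \mu_*=-\Re b-2\omega,\qquad\Gamma=ma_*(\gamma_0+\eps\mu_*).
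\]

\emph{Step 3: the modes $j\ge2$.} By \eqref{eq:K} and Lemma~\ref{lem:profile}, eigenvalues in the mode $jm$ have real part at most $Cm/j$. This is less than $\Gamma$ for $j\ge j_0$, with $j_0$ independent of $m$.

For $2\le j<j_0$, the points with $\Im z=\Gamma/(jm)$ and $|z|\le C$ lie in a fixed compact subset of the upper half-plane. There the matrices $S_l$ are uniformly hyperbolic. By \eqref{eq:close}, Lemma~\ref{lem:cone} applies on all of $\Z$ with constant $d_l$ once $m$ is large. So $Y^+$ and $Y^-$ are independent.

\emph{Step 4: the mode $j=1$ away from the maximum.} Let $|\Re\mu-\mu_*|<2\omega$. For $0\le\alpha\le a_*$ put $\zeta=z/i-\gamma_0\alpha$, and suppose that $\Re\zeta\ge-|\zeta|/2$. Then $S^1(\alpha,z)$ is hyperbolic unless $\zeta=0$. Near $\zeta=0$ it has the eigenvalue $1+\sqrt{\Phi'(\gamma_0)\zeta/\alpha}+O(|\zeta|)$, and $|\arg\sqrt\zeta|\le\pi/3$. By compactness, its spectral radius is at least $1+c_1|\zeta|^{1/2}$, for a small constant $c_1>0$.

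Now put
\[
 \zeta_l=\eps a_*\mu+\gamma_0(a_*-a(s_l)),\qquad d_l=c_1|\zeta_l|^{1/2}.
\]
We have $\Re\zeta_l\ge-C\eps$, and $|a'(s_l)|^2\le C(|\zeta_l|+\eps)$ by \eqref{eq:a}. If $|\zeta_l|\ge K_0\eps$ with $K_0$ large, then $\zeta_l$ lies in the sector above, and \eqref{eq:close} gives
\[
 \|M_l-S_l\|\le\frac C{K_0}d_l^2,\qquad\|S_{l+1}-S_l\|+|\zeta_{l+1}-\zeta_l|\le\frac C{K_0}d_l^3.
\]
Fix $K_0$ so large that the hypotheses of Lemma~\ref{lem:cone} hold at all such $l$. If $|\Im\mu|\ge K_0/a_*$, they hold on all of $\Z$, and there is no eigenvalue.

\emph{Step 5: the remaining values of $\mu$.} Let $\mu$ lie in the rectangle
\[
 \mathcal Q=\{|\Re\mu-\mu_*|<2\omega,\ |\Im\mu|<K_0/a_*+|b|+1\}.
\]
By \eqref{eq:a} there is $K$ such that $|x_l|\ge K$ implies $|\zeta_l|\ge K_0\eps$ and $\Re V(x_l)\ge1$. Lemma~\ref{lem:cone} then applies on both half-lines $\pm x_l\ge K$.

For bounded $x_l\ge K$, \eqref{eq:trS} shows that the expanding and contracting eigenvectors of $S_l$ are $(1,\pm h\sqrt{V(x_l)}+O(\eps))$. For large $m$ the coordinates of $Y^+(2\pi l)$ therefore satisfy $Z_1\ne0$ and
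\begin{equation}\label{eq:ratio}
 \frac{Z_2}{Z_1}=-\sqrt{V(x_l)}\,\frac{1-\upsilon}{1+\upsilon}+o(1),\qquad|\upsilon|\le\frac13.
\end{equation}
The leading term is bounded. It has negative real part, since $\pi/4+2\arctan(1/3)<\pi/2$.

Take any sequence $m\to\infty$ and any phases $\vartheta_m$. Normalize $Y^+$ by $Z_1=1$ at the first grid point $x_l\ge K$. At that point $Z_2$ is a uniformly bounded holomorphic function of $\mu\in\mathcal Q$, so it converges locally uniformly along a subsequence. By \eqref{eq:Euler}, $(Z_1,Z_2)$ converges locally uniformly in $(x,\mu)$ to $(g_+,g_+')$, where $g_+$ solves \eqref{eq:osc} and $g_+(K)=1$. By \eqref{eq:ratio}, $|g_+|$ is nonincreasing on $[K,\infty)$. Thus $g_+$ spans the solutions that are bounded at $+\infty$. In the same way $Y^-$ yields a solution $g_-$ spanning those bounded at $-\infty$.

The holomorphic functions $h^{-1}\det(Y^+,Y^-)$ converge locally uniformly to the Wronskian of $g_+$ and $g_-$, whose zeros are exactly the $\mu_p\in\mathcal Q$. Eventually they have no zero on the compact segment $\Re\mu=\mu_*$, $|\Im\mu|\le K_0/a_*$. By Hurwitz's theorem they have a zero near $\mu_0$, and $\Re\mu_0=\mu_*+\omega$. As the sequence was arbitrary, the proposition follows.
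\end{proof}

From now on $m$ is fixed, so that $\beta$, $\eps$ and $\Gamma$ are absolute constants.

\subsection{A quadratic form}

\begin{prop}\label{prop:form}
There are a number $\alpha_0>1$, a finite-dimensional space $\mathcal F\subset X\cap C_c^\infty$ of real functions with zero angular mean, and a smooth $2\pi$-periodic family $F(\vartheta)$ of real symmetric operators with range in $\mathcal F$, such that each $F(\vartheta)$ has an eigenvalue greater than $\alpha_0$ and
\begin{equation}\label{eq:form}
 \Re\big\langle(F(\vartheta)-\alpha)f,(L_\vartheta-\Gamma)f\big\rangle\ge\frac\Gamma4\|f\|^2
\end{equation}
for all $f\in X\cap H^1$ and $1\le\alpha\le\alpha_0$.
\end{prop}
\begin{proof}
By \eqref{eq:K}, $\Re\langle L_\vartheta f,f\rangle\le\frac\Gamma2\|f\|^2$ on the mode $0$ and on all modes with $|n|$ large. On these we put $F=0$. Let $X_0$ be the sum of the finitely many other modes. On $X_0$ the operator $\Lambda=L_\vartheta-\Gamma$ is bounded and norm continuous in $\vartheta$, and has no spectrum on the imaginary axis.

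For fixed $\vartheta$, let $\Pi_\pm$ be the Riesz projections of $\Lambda$ for the right and left half-planes. Define a real symmetric operator $Q$ on $X_0$ by
\[
 \langle Qf,f\rangle=2\Gamma\int_0^\infty\big(\|e^{-t\Lambda}\Pi_+f\|^2-\|e^{t\Lambda}\Pi_-f\|^2\big)\,dt.
\]
Then $\Re\langle Qf,\Lambda f\rangle=\Gamma(\|\Pi_+f\|^2+\|\Pi_-f\|^2)\ge\frac\Gamma2\|f\|^2$. The projection $\Pi_+$ has finite rank, and $e^{t\Lambda}$ differs by a compact operator from $e^{-\Gamma t}$ times a unitary one. The integral converges in operator norm, so $Q+I$ is compact.

Approximate $Q+I$ in norm by a real symmetric operator $F$ of finite rank with range in $X_0\cap C_c^\infty$. Then \eqref{eq:form} holds for $\alpha=1$, with $\Gamma/3$ in place of $\Gamma/4$, at all phases near $\vartheta$. This inequality is preserved under convex combinations of $F$. A finite partition of unity on the circle therefore gives the family $F(\vartheta)$, and \eqref{eq:form} follows for $\alpha_0$ close to $1$.

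Finally, apply \eqref{eq:form} to an eigenfunction $f\in X_0$ whose eigenvalue has real part greater than $\Gamma$. It gives $\langle(F(\vartheta)-\alpha_0)f,f\rangle>0$.
\end{proof}

\section{Approximation error and a posteriori analysis}\label{sec:analysis}

For a solution $u$, let $\kappa(u)$ be the least constant such that $\sup_{t\le T}\|v(t)-u(t)\|^2\le\kappa(u)\J(v)$ for all approximations $v$.

\subsection{Upper bounds}

Part (i) below is classical \cite{Lad,LP}. Part (ii) uses a frequency splitting of Brezis--Gallouet type.

\begin{prop}\label{prop:upper}
Let $u$ solve \eqref{eq:NS} on $\R^2$ or on a square torus of any size, with $\|u(0)\|\le E$.
\begin{enumerate}
\item[(i)] We have $\kappa(u)\le2\exp(C\,\Rey^2)$. Every approximation also satisfies $\sup_t\|v-u\|^2\le C(E^2+\J(v))$.
\item[(ii)] If $\sqrt T\|\nabla^2u\|_{L^2_{t,x}}\le e^N$ with $1\le N\le\Rey^2$, then $\log\kappa(u)\le C\,\Rey\sqrt{N\log(2\Rey^2/N)}$.
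\end{enumerate}
\end{prop}
\begin{proof}
Take $\nu=1$. Let $w=v-u$, and let $\mathcal R$ be the residual of $v$. For any splitting $\nabla u=G_1+G_2$, the energy identity and Ladyzhenskaya's inequality $\|w\|_{L^4}^2\le C\|w\|\|\nabla w\|$ give
\[
 \frac d{dt}\|w\|^2+\|\nabla w\|^2\le C\big(\|G_1\|_\infty+\|G_2\|^2\big)\|w\|^2+2\|\mathcal R\|_{\dot H^{-1}}^2.
\]
The energy and enstrophy identities give $\int_0^T(\|\nabla u\|^2+t\|\nabla^2u\|^2)\,dt\le E^2$. Gronwall's lemma with $G_1=0$ proves the first bound in (i). The second follows from the energy identities for $u$ and $v$.

For (ii), put $t_0=Te^{-2N}$. On $[0,t_0]$ take $G_1=0$ and use
\[
 \int_0^{t_0}\|\nabla u\|^2\,dt\le E\sqrt{t_0}\,\|\nabla^2u\|_{L^2_{t,x}}\le E.
\]
For $t>t_0$, let $G_1$ be the part of $\nabla u$ with frequencies at most $K/\sqrt t$, where $K^2=E/\sqrt N\ge1$. Splitting once more at frequency $1/\sqrt t$ and applying Cauchy--Schwarz gives
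\[
 \|G_1\|_\infty\le Ct^{-1/2}\|\nabla u\|+C\sqrt{\log2K}\,\|\nabla^2u\|,\qquad\|G_2\|^2\le CK^{-2}t\|\nabla^2u\|^2.
\]
The integral of their sum over $[t_0,T]$ is at most $CE\sqrt{N\log2K}+CE^2/K^2$. This proves (ii).
\end{proof}

\subsection{Amplification by a modulated vortex}

For a positive function $A\in C^2(\R)\cap L^2(\R)$, let $U$ be the solution of \eqref{eq:NS} on the plane with
\begin{equation}\label{eq:datum}
 U(0,x)=A(\log|x|)\cos(\beta\log|x|)\,\frac{x^\perp}{|x|^2}.
\end{equation}
It is a radial heat flow, and $\|U(0)\|^2\le2\pi\int_\R A^2$.

\begin{prop}\label{prop:amp}
Let $\nu=\eps^2$. There are absolute constants $\delta,R,c,C>0$ with the following property. Assume that
\[
 |A'|+|A''|\le\delta A\ \text{ on }\R,\qquad A\ge R\ \text{ on }[\tau_0,\tau_1],\qquad\tau_1\ge\tau_0+1.
\]
Let $t_i=e^{2\tau_i}$ and $0<\varrho\le cA(\tau_1)$. Then there is an approximation $v$ on $[0,t_1]$ that equals $U$ on $[0,t_0/2]$, is a smooth solution of \eqref{eq:NS} on $[t_0,t_1]$, and satisfies
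\[
 \|v(t_1)-U(t_1)\|\ge\varrho,\qquad
 \|v(t_0)-U(t_0)\|^2+\Id(v)\le C\varrho^2\exp\Big(-2\Gamma\int_{\tau_0}^{\tau_1}A\Big).
\]
\end{prop}
\begin{proof}
\emph{Step 1: the background.} For $t=e^{2\tau}$ we have $\sqrt t\,U(t,\sqrt t\,x)=A(\tau)\tilde\Omega_\tau(r)x^\perp$, where
\[
 \tilde\Omega_\tau=e^{\eps^2\Delta_4}\Big[\frac{A(\tau+s)}{A(\tau)}\,r^{-2}\cos(\beta s+\beta\tau)\Big].
\]
The quotient lies between $e^{-\delta|s|}$ and $e^{\delta|s|}$. As $\delta\to0$, the bracket therefore approaches $r^{-2}\cos(\beta s+\beta\tau)$ in $L^1+L^\infty(\R^4)$. Hence $\tilde\Omega_\tau-\Omega_{\beta\tau}$ and its Laplacian tend to zero uniformly in $r$, $\tau$ and $A$.

For $\delta\le1/2$, the splitting in the proof of Lemma~\ref{lem:profile} gives $|\tilde\Omega_\tau|\le C(1+r)^{-1}$ and $|\Delta_4\tilde\Omega_\tau|\le C(1+r)^{-3}$. So $r^2\Delta_4(\tilde\Omega_\tau-\Omega_{\beta\tau})$ also tends to zero uniformly. With $F=F(\beta\tau)$, we can thus fix $\delta$ so that
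\begin{equation}\label{eq:form2}
 \big\langle(F-\alpha)f,(L_{\tilde\Omega_\tau}-\Gamma)f\big\rangle\ge\frac\Gamma8\|f\|^2
\end{equation}
for real $f\in X\cap H^1$ and $1\le\alpha\le\alpha_0$. Indeed, the change in $K_\Omega$ is small by \eqref{eq:K}. The change in the transport term is orthogonal to $f$, and in its product with $Ff$ the derivative can be moved onto $Ff$.

\emph{Step 2: a differential inequality.} Let $f_*\in\mathcal F$ be a unit eigenvector of $F(\beta\tau_0)$ with eigenvalue greater than $\alpha_0$. For $\sigma>0$ and $t\ge t_0$, consider the solution
\[
 v(t,x)=U(t,x)+t^{-1/2}w(\tau,x/\sqrt t)
\]
of \eqref{eq:NS} for which $f=\operatorname{curl}w$ starts from $f(\tau_0)=\sigma f_*$. The stream function of $f_*$ decays like $r^{-m}$, so $v(t_0)$ lies in every Sobolev space $H^p$. The solution is therefore global and smooth, depends continuously on $\sigma$, and keeps its rotational symmetry. Note that $\|v(t)-U(t)\|=\|w(\tau)\|$. The vorticity equation is
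\[
 \tfrac12\partial_\tau f=A(\tau)L_{\tilde\Omega_\tau}f+\mathcal Df-w\cdot\nabla f,\qquad\mathcal D=\eps^2\Delta+\tfrac12x\cdot\nabla+1.
\]

In the enstrophy identity, $\mathcal D$ contributes at most $\frac12\|f\|^2$ and the nonlinear term contributes nothing. Since $Ff\in\mathcal F$, integration by parts gives
\[
 |\langle Ff,\mathcal Df\rangle|\le C\|f\|^2,\qquad|\langle Ff,w\cdot\nabla f\rangle|\le C\|f\|^2\|w\|_{L^2(\mathcal B)},
\]
where $\mathcal B$ is a fixed disc centred at the origin. By symmetry $w$ has mean zero on $\mathcal B$, so $\|w\|_{L^2(\mathcal B)}\le C\|\nabla w\|=C\|f\|$. Together with \eqref{eq:form2} and the smoothness of $F$, this shows that $q_\alpha=\langle(F-\alpha)f,f\rangle$ satisfies
\[
 q_\alpha'\ge4\Gamma Aq_\alpha+\Big(\frac\Gamma2A-C-C\|f\|\Big)\|f\|^2.
\]
Choose $R\ge\max\{1,1/\Gamma\}$ large and $\eta\in(0,1)$ small. Then
\begin{equation}\label{eq:growth}
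 q_\alpha'\ge4\Gamma Aq_\alpha\qquad\text{whenever }A\ge R\text{ and }\|f\|\le\eta A.
\end{equation}

\emph{Step 3: choice of $\sigma$.} Let $0<\varrho'\le\eta A(\tau_1)$. The quantity $\max_{[\tau_0,\tau_1]}\|f\|/A$ is continuous in $\sigma$, vanishes at $\sigma=0$ and is unbounded. Choose $\sigma$ for which it equals $\varrho'/A(\tau_1)$. Then \eqref{eq:growth} holds on all of $[\tau_0,\tau_1]$.

Taking $\alpha=\alpha_0$ shows that $q_{\alpha_0}$ stays positive. Hence
\begin{equation}\label{eq:equiv}
 (\alpha_0-1)\|f\|^2\le q_1\le\langle Ff,f\rangle\le C\min\{\|f\|^2,\|w\|^2\}.
\end{equation}
For the bound by $\|w\|^2$, move the curl onto the elements of $\mathcal F$.

Taking $\alpha=1$ shows that $q_1/A^2$ is nondecreasing. Comparing $\tau_1$ with a time at which $\|f\|/A$ is maximal gives $q_1(\tau_1)\ge(\alpha_0-1)\varrho'^2$. By \eqref{eq:equiv}, $\|w(\tau_1)\|\ge c_2\varrho'$, and we take $\varrho'=\varrho/c_2$. On the other hand,
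\[
 (\alpha_0-1)\sigma^2\exp\Big(4\Gamma\int_{\tau_0}^{\tau_1}A\Big)\le q_1(\tau_1)\le C\|f(\tau_1)\|^2\le C\varrho'^2.
\]
Since $\mathcal F$ is finite-dimensional, it follows that
\begin{equation}\label{eq:sigma}
 \|w(\tau_0)\|^2\le C\sigma^2\le C\varrho^2\exp\Big(-4\Gamma\int_{\tau_0}^{\tau_1}A\Big).
\end{equation}

\emph{Step 4: earlier times.} Put $v=U$ on $[0,t_0/2]$, and interpolate $v-U$ linearly in time on $[t_0/2,t_0]$. Rescale this interval to $[1/2,1]$. There $\|U\|_\infty\le CA(\tau_0)$ by Step 1. With $w_0=w(\tau_0)$, the $\dot H^{-1}$ norm of the residual is at most
\[
 C\big(\|w_0\|_{\dot H^{-1}}+\|\nabla w_0\|+A(\tau_0)\|w_0\|+\|w_0\|_{L^4}^2\big)\le C\sigma A(\tau_0),
\]
because $\sigma\le\eta A(\tau_0)$. Finally $A(\tau_0)\le C\int_{\tau_0}^{\tau_1}A\le C\exp(\Gamma\int_{\tau_0}^{\tau_1}A)$. The bound on $\Id(v)$ now follows from \eqref{eq:sigma}.
\end{proof}

\subsection{Lower bounds on the plane}

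\begin{theorem}\label{thm:plane}
There are absolute constants $c,C>0$ with the following property. Let $\nu,T>0$, $\Rey\ge C$, $3\log\Rey\le N\le\Rey^2$ and $0<\varrho\le cE$. Then there are a smooth solution $u$ of \eqref{eq:NS} on $\R^2$ and an approximation $v$ such that $\|u(0)\|\le E/2$, $\sqrt T\|\nabla^2u\|_{L^2_{t,x}}\le e^N$, and
\[
 \|v(T)-u(T)\|\ge\varrho,\qquad\J(v)\le\varrho^2\exp\big(-c\,\Rey\sqrt N\big).
\]
One may require either that $v(0)=u(0)$ or that $v$ be a smooth solution of \eqref{eq:NS}.
\end{theorem}
\begin{proof}
By \eqref{eq:scaling} we may take $\nu=\eps^2$, and it suffices to find an example for some $T$. Let
\[
 A(\tau)=c_0E\big(\sech(\delta\tau/2)+N^{-1/2}\sech(\tau/N)\big),\qquad\tau_0=-N/2,\qquad\tau_1=0.
\]
For a small absolute constant $c_0$ we have $\|U(0)\|\le E/2$. For large $\Rey$ we have $N\ge2/\delta$, so $|A'|+|A''|\le\delta A$.

On $[\tau_0,0]$ we have $A\ge c_0E/(2\sqrt N)$. Replacing $N$ by $\min\{N,(c_0E/(2R))^2\}$ changes it by a bounded factor and keeps $N\ge3\log\Rey$. We may thus assume $A\ge R$ on $[\tau_0,0]$. Moreover $A(0)\ge c_0E$ and $\int_{\tau_0}^0A\ge c_0E\sqrt N/4$.

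Apply Proposition~\ref{prop:amp}, and restart time at $t_0/2$ or at $t_0$ to obtain the two alternatives. The final time is at most $1$. Since $u$ is a heat flow and $t_0=e^{-N}$,
\[
 \|\nabla^2u\|_{L^2_{t,x}}\le C\|\nabla U(t_0/2)\|\le CEe^{N/2}\le e^N.\qedhere
\]
\end{proof}

Together with Proposition~\ref{prop:upper}(ii), this proves \eqref{eq:N}.

\begin{theorem}\label{thm:fixed}
There are a divergence-free $u_0\in L^2(\R^2)$ and $c>0$ with the following property. For every $T>0$ and all sufficiently small $\nu$, the solution $u$ with datum $u_0$ has an approximation $v$ with $v(0)=u_0$ and
\[
 \|v(T)-u(T)\|\ge|\log\nu|^{-1},\qquad\J(v)\le\exp\big(-c\,\nu^{-2}|\log\nu|^{-2}\big).
\]
\end{theorem}
\begin{proof}
Let $u_0$ be given by \eqref{eq:datum} with the amplitude
\[
 A_0(\tau)=(D+\tau^2)^{-1/4}\big(\log(D+\tau^2)\big)^{-1}.
\]
Then $A_0\in L^2$, and $|A_0'|+|A_0''|\le\delta A_0$ if the constant $D$ is large. The second symmetry in \eqref{eq:scaling}, with $\lambda=\eps^2/\nu$, leads to viscosity $\eps^2$, amplitude $A=\lambda A_0$ and $\tau_1=\frac12\log(T/\lambda)$.

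Put $\tau_0=-c_3\lambda^2/(\log\lambda)^2$. If $c_3$ is small, then $A\ge R$ on $[\tau_0,\tau_1]$ for all large $\lambda$. Hence $\int_{\tau_0}^{\tau_1}A\ge R|\tau_0|/2$. Apply Proposition~\ref{prop:amp} with $\varrho=cA(\tau_1)$ and scale back. The error is at least $cA_0(\tau_1)$, which exceeds $|\log\nu|^{-1}$ for small $\nu$.
\end{proof}

\subsection{The periodic problem}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property, on $\T^2$ and on $\R^2$. Let $\nu,T>0$, $\Rey\ge C$ and $0<\varrho\le cE$. Then there are a smooth solution $u$ of \eqref{eq:NS} with $\|u(0)\|\le E$ and an approximation $v$ such that
\[
 \sup_{t\le T}\|v(t)-u(t)\|\ge\varrho,\qquad\J(v)\le\varrho^2\exp(-c\,\Rey^2).
\]
One may require either that $v(0)=u(0)$ or that $v$ be a smooth solution of \eqref{eq:NS}. Consequently \eqref{eq:main} holds for $0<\ell\le E^2$.
\end{theorem}
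\begin{proof}
On the plane this is Theorem~\ref{thm:plane} with $N=\Rey^2$. For the torus, take a planar pair $(u,v)$ on $[0,1]$ with error at least $2\varrho$.

By construction, both $u$ and $w=v-u$ have initial value in $H^1$ and time derivative in $L^2(0,1;H^1\cap\dot H^{-1})$. Smooth, compactly supported, divergence-free fields are dense among the divergence-free fields of $H^1$ and of $H^1\cap\dot H^{-1}$; the latter are the rotated gradients of $H^2$ functions. Approximate the initial values and the time derivatives, and integrate in time. This gives smooth, compactly supported, divergence-free $u_n\to u$ and $w_n\to w$ in $C([0,1];H^1)$, with $w_n(0)=0$ if $w(0)=0$, and
\[
 \Id(u_n)\to0,\qquad\Id(u_n+w_n)\to\Id(v).
\]

Regard these as mean-zero fields on a torus of large side $L$. For either $u_n$ or $u_n+w_n$, the residual $g$ before Leray projection is smooth, compactly supported and of mean zero. So $|\widehat{\mathbb Pg}(t,\xi)|^2/|\xi|^2$ is bounded, continuous away from $\xi=0$, and rapidly decreasing. The periodic value of $\Id$ is a Riemann sum for the planar one, and converges to it as $L\to\infty$. Choose $L_n\ge T^{-1/2}$ so that both differences are at most $1/n$.

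Let $\bar u_n$ be the periodic solution with datum $u_n(0)$. Proposition~\ref{prop:upper}(i) is uniform in $L$, so $\sup_{t\le1}\|\bar u_n-u_n\|\to0$. In the first alternative put $v_n=u_n+w_n$. In the second, let $v_n$ be the periodic solution with datum $u_n(0)+w_n(0)$; by the same argument it differs from $u_n+w_n$ by $o(1)$. In both cases the error and the loss of $(\bar u_n,v_n)$ converge to those of $(u,v)$.

Fix $n$ large and rescale to the unit torus. The time interval becomes $[0,L_n^{-2}]$, and we continue both fields to time $T$ as solutions of \eqref{eq:NS}. After decreasing $c$, this proves the first assertion.

The lower bound in \eqref{eq:main} follows by taking $\varrho^2=\min\{\ell e^{c\,\Rey^2},c^2E^2\}$. The upper bound is Proposition~\ref{prop:upper}(i).
\end{proof}

\begin{corollary}\label{cor:net}
Let $\nu,T>0$ and $\Rey\ge C$. There are a smooth periodic solution $u$ with $\|u(0)\|\le E$ and $\tanh$ networks for the stream function and the pressure, with velocity $u^\theta$, such that
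\[
 \mathcal L^{\mathrm{NS}}(\theta)\le E^2\exp(-c\,\Rey^2),\qquad\sup_{t\le T}\|u^\theta(t)-u(t)\|\ge cE.
\]
Here $\mathcal L^{\mathrm{NS}}$ is the full loss of \cite[Section 3.2]{CG}, including the periodicity penalties. No bound on the size of the networks is asserted.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:main} with $\varrho=cE$ and $v$ a smooth solution. Networks with one hidden $\tanh$ layer are dense in $C^3([0,T]\times[0,1]^2)$ \cite[Theorem 4.1]{Pinkus}. Approximate the stream function and the pressure of $v$ in this norm. The residual and the periodicity defects tend to zero uniformly, while the initial loss and the error tend to those of $v$.
\end{proof}

\section{Conclusions}

For unforced two-dimensional flows of given energy, the classical stability constant for the THINN loss is optimal up to the constant in its exponent, and it remains so for errors comparable to the flow itself. A smaller exponent requires more information about the solution. By \eqref{eq:N}, weak information is enough: the exponent $\Rey^2$ occurs only when the scale-invariant $L^2_t\dot H^2_x$ norm is itself at least $\exp(c\,\Rey^2)$.

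These are worst-case statements, and we have not computed the absolute constants. They do not concern a fixed smooth datum such as the Taylor--Green vortex, nor do they say which approximation a training algorithm finds. We leave open the logarithmic gap in \eqref{eq:N}, and whether Theorems~\ref{thm:plane} and~\ref{thm:fixed} hold on the torus at a prescribed final time.

\appendix
\section{Appendix}

This appendix proves the two facts about matrices used in Proposition~\ref{prop:gap}. A matrix in $SL_2(\C)$ is \emph{hyperbolic} if it has no eigenvalue of modulus one.

\subsection{Kolmogorov flow}

\begin{lemma}\label{lem:Kol}
There is $\gamma_0>0$ such that, for $\alpha\ge0$, $\Im z>0$ and $j\ge1$, the matrix $S^j(\alpha,z)$ is hyperbolic unless $j=1$ and $z\in i(0,\gamma_0\alpha]$. The holomorphic function $\Phi(\gamma)=\tr S^1(1,i\gamma)$ satisfies $\Phi(\gamma_0)=2$ and $\Phi'(\gamma_0)>0$. For $\alpha>0$ we have $\tr S^1(\alpha,z)=\Phi(z/(i\alpha))$.
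\end{lemma}
\begin{proof}
For $\alpha=0$ the eigenvalues are $e^{\pm2\pi jk}$. For $\alpha>0$, $S^j(\alpha,z)$ is conjugate to $S^j(1,z/\alpha)$, so let $\alpha=1$. With $\psi=(\cos y-z)Y_1$ and $f=j^2k^2\psi-\psi''$, the system reads $zf=(f-\psi)\cos y$.

The matrix has an eigenvalue $e^{2\pi i\xi}$ with $\xi\in[-\frac12,\frac12]$ exactly when there is a solution $f=\sum_nf_ne^{i(n+\xi)y}$ with $0\ne(f_n)\in\ell^2$. The equation is then
\[
 2zf_n=p_{n+1}f_{n+1}+p_{n-1}f_{n-1},\qquad p_n=1-\frac1{j^2k^2+(n+\xi)^2}.
\]
Since $k^2>3/4$, we have $p_n>0$ for $n\ne0$.

Let $J$ be the bounded symmetric matrix on $\ell^2(\Z\setminus\{0\})$ whose only nonzero entries are $J_{n,n+1}=J_{n+1,n}=\frac12\sqrt{p_np_{n+1}}$ for $n\ne-1,0$. Put $\mathbf b=\frac12(\sqrt{p_1}\,e_1+\sqrt{p_{-1}}\,e_{-1})$ and $g_n=\sqrt{p_n}f_n$. The recursion becomes
\[
 (z-J)g=p_0f_0\mathbf b,\qquad zf_0=\langle g,\mathbf b\rangle.
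\]
Multiplication by $(-1)^n$ anticommutes with $J$ and maps $\mathbf b$ to $-\mathbf b$. So the spectral measure $\pi_\xi$ of $\mathbf b$ is even. A nonzero solution therefore exists exactly when
\begin{equation}\label{eq:disp}
 1=-p_0\int\frac{d\pi_\xi(x)}{x^2-z^2}.
\end{equation}
The imaginary part forces $z=i\gamma$ with $\gamma>0$. Then $p_0<0$, which means $j=1$ and $\xi^2<1-k^2$.

For these $\xi$ we have $\int x^{-2}d\pi_\xi=\infty$. Otherwise $\mathbf b=Jg$ for some $g\in\ell^2$. But this equation gives $\sqrt{p_{2n}}|g_{2n}|=1$ for all $n\ge1$, which is impossible. So the right-hand side of \eqref{eq:disp} decreases in $\gamma$ from $\infty$ to $0$, with negative derivative. There is a unique root $\gamma(\xi)$, smooth in $\xi$.

Since $\gamma^2\le|p_0|\|\mathbf b\|^2$, the root tends to zero as $\xi^2\to1-k^2$. It thus has an interior maximum $\gamma_0$. Differentiating $\Phi(\gamma(\xi))=2\cos2\pi\xi$ shows that the maximum is at $\xi=0$, so $\Phi(\gamma_0)=2$. Differentiating again gives $\Phi'(\gamma_0)\gamma''(0)=-8\pi^2$. As $\gamma''(0)\le0$, we conclude that $\Phi'(\gamma_0)>0$.
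\end{proof}

\subsection{Slowly varying hyperbolic matrices}

The following is a standard invariant cone argument, with the dependence on the strength of hyperbolicity made explicit.

\begin{lemma}\label{lem:cone}
For each $C_0$ there is $\delta_0>0$ with the following property. For $l\ge l_0$, let $M_l,S_l\in SL_2(\C)$ have norm at most $C_0$. Suppose that $S_l$ has an eigenvalue $\lambda_l$ with $|\lambda_l|\ge1+d_l$, where $\inf_ld_l>0$, $d_l\le1$ and $\frac12\le d_{l+1}/d_l\le2$. Suppose also that
\[
 \|M_l-S_l\|\le\delta_0d_l^2,\qquad\|S_{l+1}-S_l\|\le\delta_0d_l^3.
\]
Let $P_l^u$ and $P_l^s$ be the eigenprojections of $S_l$ for $\lambda_l$ and $\lambda_l^{-1}$. Then every bounded solution of $Y_{l+1}=M_lY_l$ satisfies $|P_l^uY_l|\le\frac14|P_l^sY_l|$.

The same holds on a half-line $l\le l_0$ with $u$ and $s$ exchanged. In particular, if the hypotheses hold on $\Z$, there is no nonzero bounded solution.
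\end{lemma}
\begin{proof}
The projections have norm at most $C/d_l$. If $S_lY=\lambda_lY$, then
\[
 (\lambda_{l+1}^{-1}-\lambda_l)P_{l+1}^sY=P_{l+1}^s(S_{l+1}-S_l)Y,
\]
so $|P_{l+1}^sY|\le C\delta_0d_l|Y|$. Likewise $|P^u_{l+1}Y|\le C\delta_0d_l|Y|$ if $S_lY=\lambda_l^{-1}Y$. Hence $\mathsf u_l=|P_l^uY_l|$ and $\mathsf s_l=|P_l^sY_l|$ satisfy
\[
 \mathsf u_{l+1}\ge(1+d_l)\mathsf u_l-C\delta_0d_l(\mathsf u_l+\mathsf s_l),\qquad
 \mathsf s_{l+1}\le\mathsf s_l+C\delta_0d_l(\mathsf u_l+\mathsf s_l).
\]
If $\mathsf u_l>\frac14\mathsf s_l$ and $\delta_0$ is small, this gives
\[
 \mathsf u_{l+1}-\tfrac14\mathsf s_{l+1}\ge(1+\tfrac12d_l)\big(\mathsf u_l-\tfrac14\mathsf s_l\big).
\]
By induction the solution is unbounded. For the left half-line, apply the same argument to $Y_{l-1}=M_{l-1}^{-1}Y_l$ and the matrices $S_l^{-1}$, decreasing $\delta_0$ if necessary.
\end{proof}

\end{document}
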